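# A Sharp Degree Threshold for the Generic Existence of Global Minima under Convex Polynomial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng and Ozdaglar showed that a quasi-convex polynomial attains its infimum, if finite, under linear and convex polynomial constraints. We determine when quasi-convexity can be replaced by genericity of the objective. Allow $n\ge3$ variables, any number of linear constraints, and $r\ge1$ convex polynomial constraints of degree at most $q$, with $q\ge2$ even. Put $k=\min\{r,n-2\}$ and $M=k\big(\binom{n-1+q}{q}-k\big)+n-1$. For each degree $p$ with $3\le p\le M$, we construct a nonempty open set of objectives, each having a finite unattained infimum on some feasible set of this kind. The bound is exact: for $p>M$, almost every objective of degree $p$ attains its infimum on all such feasible sets on which it is bounded below, and the exceptions have codimension $p-M$. With linear constraints only, the same holds for $n\ge4$ and $p\ge4$, with $M=\lfloor (n+1)^2/4\rfloor$. For odd $p$ with $3\le p\le 2n-3$, almost every objective has a finite unattained infimum on some set defined by linear constraints and one convex quadratic constraint.

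**Key words.** Solution existence, Frank-Wolfe theorem, convex polynomial constraints, genericity, recession directions, semialgebraic sets.

## 1 Introduction

We study the polynomial program

$$\begin{array}{rl}\text{minimize} & g(x)\\ \text{subject to} & f_i(x)\le0,\ i=1,\dots,r,\quad x\in X,\end{array}\tag{P}$$

where $X\subseteq\Re^n$ is polyhedral, $f_1,\dots,f_r$ are convex polynomials of degree at most $q$, and $g$ is a polynomial of degree at most $p$. A nonlinear convex polynomial has even degree, so we take $q\ge2$ even. We ask how many objectives $g$ have the following property: *however the constraints are chosen*, (P) has a global minimum if its infimum is finite.

Frank and Wolfe [8] proved this property for quadratic $g$ and $r=0$. It was extended to cubic $g$ and $r=0$ by Andronov, Belousov and Shironin [1]; also see [10]. For quadratic $g$ and $r=1$, it is due to Luo and Zhang [12] when $q=2$, and to Lee, Li and Pham [11] in general. Belousov and Klatte [2] proved it for convex $g$ and any $r$. Tseng and Ozdaglar [17, Sec. 5] showed that quasi-convexity of $g$ on $X$ is enough, and Martínez-Legaz, Noll and Sosa [13, Cor. 3] need only one nonempty convex level set. Without such hypotheses there are counterexamples, for instance with $p=4$, $r=0$ [8] and with $p=2$, $r=2$ [12]. On the other hand, nonattainment is rare on a fixed feasible set. Hieu [9] showed that, on a given closed convex semialgebraic set, a generic polynomial is either coercive or unbounded below; a related result under a nondegeneracy condition is in [4]. These results leave open whether one generic objective works for all feasible sets at once, as a quasi-convex objective does.

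In this paper, we show that the answer is governed by the number

$$M=\begin{cases}k(N-k)+n-1 & \text{if } r\ge1,\\[2pt] \lfloor (n+1)^2/4\rfloor & \text{if } r=0,\end{cases}\qquad k=\min\{r,n-2\},\quad N=\binom{n-1+q}{q}.\tag{1}$$

Suppose that $n,p\ge3$, or that $n,p\ge4$ in case $r=0$. Our main result, in Sec. 3, says that counterexamples fill an open set of objectives if $p\le M$, and have codimension exactly $p-M$ if $p>M$. For example, with convex quadratic constraints in $\Re^3$, an open set of objectives fails in each of the degrees $3,\dots,7$, while almost every objective succeeds from degree 8 on. The counterexamples are constructed in Sec. 4 for $r\ge1$ and in Sec. 5 for $r=0$. In Sec. 6 we show that, for $r\ge1$ and odd $p$ between 3 and $2n-3$, almost every objective is a counterexample. Sec. 7 treats the remaining low degrees for $n\ge4$, and the composite constraints of [17].

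The number $M$ counts the ways in which the active constraints can move, much as in the classical count of linear spaces on a hypersurface [3]. Two things have to be proved. For the lower bound, all $M$ parameters must act independently while the constraints stay convex and the infimum stays unattained. For the upper bound, no other arrangement of constraints may do better. Here we use the fact that convex polynomials linearly recede, in the sense of [17, Sec. 4], together with curves of critical points similar to the tangency curves of [15].

We write $x=(y,t)$ with $y\in\Re^{n-1}$ and $t=x_n$, and $e_n$ is the last unit vector. The space of real polynomials on $\Re^n$ of degree at most $p$ is $\mathcal P$, and "almost every" refers to Lebesgue measure on $\mathcal P$. We use these standard facts of semialgebraic geometry [5]: the Tarski-Seidenberg theorem, existence of semialgebraic selections, $C^1$ cell decomposition, the fiber dimension formula, and eventual continuity and monotonicity of semialgebraic functions of one variable.

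## 2 Exceptional Objectives and Their Slice Minima

We first name the objectives for which existence fails, and then give a way to produce families of them.

**Definition 1** Let $\mathcal C$ be the family of all nonempty feasible sets of (P), for given $n,r,q$. We call $g\in\mathcal P$ *exceptional* if its infimum on some $C\in\mathcal C$ is finite and not attained. The set of exceptional objectives is $\mathcal E$. The set of $g\in\mathcal P$ that, on some $C\in\mathcal C$, are bounded below and have an unbounded level set is $\mathcal E^+$.

Clearly $\mathcal E\subseteq\mathcal E^+$.

**Definition 2** The *slice minimum* of $g$ on $C$ is $V(t;g,C)=\inf\{g(x)\mid x\in C,\ x_n=t\}$.

Suppose that $C\in\mathcal C$ and, as $t\to\infty$,

$$V(t;g,C)=\gamma+\beta/t+O(t^{-2}),\qquad \beta>0.\tag{2}$$

Then $g\in\mathcal E$. Indeed, for large $T$, the infimum of $g$ on $C\cap\{x_n\ge T\}$ equals $\gamma$ and is not attained.

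**Example 1** Let $g(v,w,t)=t^2w-tv+v$ and $C=\{(v,w,t)\mid v^2/2\le w\le1\}$. For $t\ge1$, the slice minimum is $-(t-1)^2/(2t^2)$, so (2) holds. Subtracting $\epsilon t^3$ from $g$ makes it unbounded below on $C$. To keep such an example alive under perturbation of $g$, we must let $C$ move with $g$.

The slices in our constructions have the form

$$\text{minimize}\ \ G(u)\quad\text{subject to}\quad h_i(u)\le0,\ i=1,\dots,l,\quad u\in K,\tag{3}$$

where $K$ is a compact neighborhood of $0$.

**Definition 3** We say that $0$ is a *regular minimum* of (3) if it is the only global minimum, $h(0)=0$, the gradients $\nabla h_i(0)$ are linearly independent, and there is $\bar\lambda$ with positive components such that, at $0$, the function $G+\bar\lambda^Th$ has zero gradient and a Hessian that is positive definite on the orthogonal complement of these gradients.

The next lemma is a global form of Fiacco's sensitivity theorem [6].

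**Lemma 1** Let $G$ and $h$ be polynomial in $u$ and in a parameter vector $\xi$, and let $0$ be a regular minimum for $\xi=\bar\xi$. Then the system

$$\nabla_u(G+\lambda^Th)=0,\qquad h=0\tag{4}$$

has a nonsingular Jacobian in $(u,\lambda)$ at $(0,\bar\lambda,\bar\xi)$. For $\xi$ near $\bar\xi$, its local solution $(u(\xi),\lambda(\xi))$ gives the only global minimum of (3). The minimum value is analytic in $\xi$, with gradient $\nabla_\xi(G+\lambda^Th)$ evaluated at this solution.

**Proof.** Nonsingularity follows from the independence of the gradients and the Hessian condition. The implicit function theorem gives an analytic solution, and $u(\xi)$ is feasible. By compactness of $K$ and uniqueness at $\bar\xi$, global minima exist and tend to $0$ as $\xi\to\bar\xi$. The constraint gradients are independent near $0$, so these minima have multipliers, which tend to $\bar\lambda$. Hence all constraints are active, (4) holds, and the minima coincide with $u(\xi)$. Differentiating $G+\lambda^Th$ along the solution gives the last assertion. ∎

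The following lemma reduces the construction of many exceptional objectives to one rank computation.

**Lemma 2** Let $\bar g\in\mathcal P$, and let $C(\pi)\in\mathcal C$ for all $\pi$ near $0$ in a finite-dimensional space. Suppose that a function $W(z,g,\pi)$, analytic near $(0,\bar g,0)$, equals $z^pV(1/z;g,C(\pi))$ for $z>0$. Suppose also that

(i) $W(z,\bar g,0)=\beta z^{p+1}+O(z^{p+2})$ with $\beta>0$,

(ii) the linear map $\pi\mapsto\nabla_\pi W(z,\bar g,0)^T\pi \bmod z^p$ has rank at least $\rho$.

Then $\mathcal E$ contains a submanifold of $\mathcal P$ of codimension $p-\rho$.

**Proof.** Restrict $\pi$ to a subspace of dimension $\rho$ on which the map in (ii) is injective. Write $W=\sum_iW_i(g,\pi)z^i$ and $\Phi=(W_0,\dots,W_{p-1})$. Adding $\alpha x_n^i$ to $g$ adds $\alpha z^{p-i}$ to $W$. Thus $\Phi$ is a submersion, and near $(\bar g,0)$ its zero set $Z$ is a manifold of dimension $\dim\mathcal P+\rho-p$.

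By injectivity, no nonzero tangent vector of $Z$ at $(\bar g,0)$ has the form $(0,\pi)$. So the projection to $\mathcal P$ embeds a neighborhood of this point in $Z$. If the neighborhood is small, then $W_{p+1}>0$ on it, and

$$V(t;g,C(\pi))=W_p+W_{p+1}/t+O(t^{-2}).$$

Hence (2) holds. ∎

## 3 Main Threshold Result

We work in the following range of dimensions and degrees.

**Assumption 1** Either (a) $r\ge1$, $n\ge3$, $p\ge3$, or (b) $r=0$, $n\ge4$, $p\ge4$.

**Proposition 1 (Degree Threshold for (P))** Suppose that Assumption 1 holds, and let $M$ be given by (1).

(a) If $p\le M$, then $\mathcal E$ has nonempty interior.

(b) If $p>M$, then $\mathcal E^+$ is contained in a semialgebraic set of codimension $p-M$, and $\mathcal E$ contains a submanifold of codimension $p-M$.

In this section we prove the containment in (b). The rest follows from the constructions in Secs. 4 and 5.

Let $F:\Re^n\to\Re^l$ be a polynomial map, where $l=0$ is allowed. Call $x$ *critical* for $(g,F)$ if $F(x)=0$ and $\nabla g(x)$ lies in the span of $e_n,\nabla F_1(x),\dots,\nabla F_l(x)$. This depends on $F$ only through the ideal generated by its components.

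Let $\mathcal B(F)$ be the set of $g\in\mathcal P$ that have, for all large $t$, a critical point $x(t)=(y(t),t)$, with $g(x(t))$ bounded. For $\delta\in\Re^{n-1}$, let $\mathcal B(F,\delta)$ be the set of $g$ for which these points can be chosen so that also

$$\frac1{\|y(t)-t\delta\|}+\frac{\|y(t)-t\delta\|}{t}\to0.\tag{5}$$

**Lemma 3** Let $F$ and $\delta$ depend polynomially on $\mu$ real parameters. The unions of $\mathcal B(F)$ and of $\mathcal B(F,\delta)$ over all parameter values are semialgebraic, of codimension at least $p-\mu$ and $2p-\mu$, respectively.

**Proof.** Membership in either set is a first-order condition on $g$ and the parameters, so the unions are semialgebraic. By the fiber dimension formula, it suffices to treat $\mu=0$.

Let $\mathcal B$ be one of the two sets, nonempty and of dimension $m$. Take a semialgebraic $C^1$ embedding $\xi\mapsto g_\xi$ of an open box $\Omega\subseteq\Re^m$ into $\mathcal B$. Select semialgebraically a bound $R(\xi)$ and, for large $t$, critical points $x(\xi,t)$ with last component $t$ and $|g_\xi(x(\xi,t))|\le R(\xi)$. For the second set we keep (5) by selecting, among the points obeying this bound, one at which the expression in (5) is within $1/t$ of its infimum.

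Put $U(\xi,t)=g_\xi(x(\xi,t))$. By cell decomposition, after shrinking $\Omega$ there is $T$ such that, on $\Omega\times(T,\infty)$, the map $x$ is $C^1$ and each $\partial U/\partial\xi_i$ has constant sign. The vector $\partial x/\partial\xi_i$ is orthogonal to $e_n$ and to the gradients of the components of $F$. It is therefore orthogonal to $\nabla g_\xi$, and

$$\frac{\partial U}{\partial\xi_i}(\xi,t)=\frac{\partial g_\xi}{\partial\xi_i}\big(x(\xi,t)\big).\tag{6}$$

Let $\Omega_i$ be the semialgebraic set of $\xi$ for which the absolute value of (6) tends to $\infty$ with $t$. If $\Omega_i$ contained a nontrivial segment $[\xi,\xi']$ parallel to the $i$th axis, then the constant sign and Fatou's lemma would give $|U(\xi',t)-U(\xi,t)|\to\infty$. This is impossible, so $\Omega_i$ has empty interior.

Fix $\xi$ outside all the $\Omega_i$. By (6) and eventual monotonicity, the $m$-dimensional space spanned by the polynomials $\partial g_\xi/\partial\xi_i$ consists of polynomials that are bounded along $x(\xi,t)$ as $t\to\infty$. No nonzero combination of $t,\dots,t^p$ is bounded along this curve, so $m\le\dim\mathcal P-p$.

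For the second set, some component $u_i$ of $y-t\delta$ satisfies $|u_i|\to\infty$ and $u_i/t\to0$. The $2p$ polynomials

$$u_i,\ t,\ tu_i,\ t^2,\ \dots,\ t^{p-1}u_i,\ t^p$$

then grow at strictly increasing rates along the curve. No nonzero combination of them is bounded, so $m\le\dim\mathcal P-2p$. ∎

**Proof of Prop. 1.** By Lemmas 6 and 7 below, $\mathcal E$ contains a submanifold of codimension $\max\{0,p-M\}$. It remains to show, for $p>M$, that $\mathcal E^+$ lies in a semialgebraic set of codimension at least $p-M$.

Let $g$ be bounded below on $C\in\mathcal C$, with an unbounded level set. After one of finitely many signed permutations of the coordinates, this level set has unbounded intersection with the cone $\|y\|_\infty\le t$. Add the inequalities of this cone to $X$. For large $t$, the slices of $C$ are now nonempty and compact. The slice minimum is bounded below, and is bounded above along a sequence $t\to\infty$. Being semialgebraic, it is bounded for large $t$. Let $x(t)=(y(t),t)$ be a semialgebraic selection of slice minimizers.

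We next obtain multipliers. Replace $X$ by $X\cap\operatorname{aff}C$. Any $f_i$ that vanishes identically on $C$ vanishes on $\operatorname{aff}C$ and can be discarded. The others are negative on the relative interior of $C$, which meets every slice with $t$ large. The point $x(t)$ minimizes the linear function $\nabla g(x(t))^Tx$ over its slice. By [16, Thm. 28.2], $\nabla g(x(t))$ therefore lies in the span of $e_n$ and the active constraint gradients.

Choose active constraints whose gradients, with $e_n$, form a basis of this span. By semialgebraicity, one choice works for all large $t$. Let it consist of $c$ constraints of $X$ and $l$ of the $f_i$, and call the resulting map $F$. Then

$$g\in\mathcal B(F),\qquad l\le r,\qquad c+l\le n-1.$$

If $r=0$, solve the $c$ equations for $c$ of the coordinates. Up to finitely many choices of these coordinates, $F$ then depends on $c(n+1-c)\le M$ parameters, and Lemma 3 completes the proof.

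Now let $r\ge1$. The bounded semialgebraic curve $x(t)/t$ converges to a recession direction $d=(\delta,1)$ of $C$. Each chosen constraint function $f$ is nonincreasing along $d$ [16, Thm. 8.6]. A convex nonincreasing polynomial in one variable is affine, and here its slope is the recession function of $f$ at $d$, which does not depend on the base point. Thus, in the coordinates $u=y-t\delta$ and $t$,

$$f=\hat f(u)+\theta_f\,t.\tag{7}$$

For the affine constraints, dividing $f(x(t))=0$ by $t$ gives $\theta_f=0$.

Solve the $c$ affine equations for $c$ components of $u$, which takes $c(n-c)$ coefficients. Substitute in the other $l$ equations. The results are linearly independent, since the gradients were. They lie in the span of $t$ and the $N_c=\binom{n-1-c+q}{q}$ monomials of degree at most $q$ in the remaining components of $u$. In reduced echelon form they have at most $l(N_c+1-l)$ free coefficients, and at most $l(N_c-l)$ if every $\theta_f$ is zero. These operations preserve the ideal of $F$ and involve finitely many choices of pivots.

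Counting the eliminated variables and their products with a remaining variable gives $N-N_c\ge c(n-c)$. Also $N\ge n(n+1)/2\ge2n$, so $l(N-l)$ and $l(N+1-l)$ increase with $l$ for $l\le n$. There are three cases.

*Case 1: every $\theta_f=0$ and $c+l\le n-2$.* Then $l'=\max\{l,1\}\le k$. Including $\delta$, the number of parameters is at most

$$n-1+c(n-c)+l(N_c-l)\ \le\ n-1+l'(N-l')\ \le\ M.$$

*Case 2: every $\theta_f=0$ and $c+l=n-1$.* Then $y(t)-t\delta$ is a nonsingular solution of a fixed square system. It is continuous for large $t$, hence equal to a constant $u^0$. So $g\in\mathcal B(F')$ with $F'=y-t\delta-u^0$, which depends on $2(n-1)\le M$ parameters.

*Case 3: some $\theta_f\ne0$.* By (7), $\|y(t)-t\delta\|\to\infty$. Since $y(t)/t\to\delta$, we have $g\in\mathcal B(F,\delta)$. Here $1\le l\le k+1$, so the number of parameters is at most

$$n-1+c(n-c)+l(N_c+1-l)\ \le\ n-1+(k+1)(N-k)\ \le\ 2M.$$

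Lemma 3 gives codimension at least $p-M$ in the first two cases, and at least $2(p-M)$ in the third. ∎

We add three remarks on Prop. 1.

1. In case (b), there is an open dense set of objectives, of full measure, that are either coercive or unbounded below on every $C\in\mathcal C$. When such an objective is bounded below on $C$, its restriction to $C$ has no asymptotically nonpositive direction in the sense of [17].

2. The threshold stops growing at $r=n-2$, and the sets used in the proof do not depend on $r$ once $r\ge n-1$. Hence Prop. 1 also holds when the number of convex polynomial constraints is unrestricted. For $q=2$, the first values of $M$ are as follows.

   | | $r=0$ | $r=1$ | $r=2$ | $r\ge3$ |
   |---|---|---|---|---|
   | $n=3$ | – | 7 | 7 | 7 |
   | $n=4$ | 6 | 12 | 19 | 19 |
   | $n=5$ | 9 | 18 | 30 | 40 |

3. The failures in (a) need not be visible along lines. Being constant on a given line imposes $p$ linear conditions on $g$, and lines depend on $2n-2$ parameters. So, if $2n-1\le p\le M$, an open set of exceptional objectives is nonconstant on every line. Each of them tends to $\infty$ along every half-line of the feasible set on which it fails.

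## 4 Convex Polynomial Constraints

In this section Assumption 1(a) holds. Our feasible sets are cylinders over compact convex sets. We first prescribe the path of the slice minimizers and their multipliers, and then read off an objective from the optimality conditions.

Let $j=n-1-k\ge1$ and $\nu=N-k$, so that

$$M=k(\nu+1)+j.$$

Write $u=(v,w)\in\Re^j\times\Re^k$. Let $\mathcal Q$ be the $N$-dimensional space of polynomials in $u$ of degree at most $q$.

**Definition 4** A *datum* is a triple $(h,v,\lambda)$, where $h\in\mathcal Q^k$ satisfies $h_i(u)=-w_i+O(\|u\|^2)$, $v(z)$ is a $j$-vector of formal power series with $v(0)=0$, and $\lambda(z)$ is a $k$-vector of formal power series.

The equations $h(v(z),w(z))=0$ and $w(0)=0$ determine a formal series $w(z)$ recursively. Put $u(z)=(v(z),w(z))$ and

$$a(z)=-\sum_{i=1}^k\lambda_i(z)\nabla h_i(u(z)).\tag{8}$$

Let $\beta$ be the coefficient of $z^p$ in $a(z)^Tu(z)$. For $\delta\in\Re^{n-1}$ and $\eta\in\mathcal Q^k$, put

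$$L(\delta,\eta)=\sum_{i=1}^k\lambda_i(z)\big[z\,\eta_i(u(z))-\nabla h_i(u(z))^T\delta\big].\tag{9}$$

This will be the first-order effect of tilting the cylinder by $\delta$ and changing its constraints by $\eta$.

The data form an affine space. Each coefficient of the series above is a polynomial in finitely many coefficients of the datum. Therefore, *if a finite matrix of such coefficients has rank at least $\rho$ at one datum, it does so at all but finitely many points of any line through that datum.* This lets us arrange the rank first and convexity afterwards.

**Lemma 4** There is a datum for which $L$ is onto modulo $z^M$.

**Proof.** We first find $(h,v)$ with two properties:

(A) the map $\eta\mapsto\eta(u(z))$, $\eta\in\mathcal Q$, is onto modulo $z^\nu$;

(B) the $j$ components of $\nabla_vh_k(u(z))$ span the multiples of $z$ modulo $z^{j+1}$.

For (A) we use a Kronecker substitution. Let $\sigma_1=1$, let $\sigma_{l+1}=(q+1)\sigma_l$ for $l<j$, and let $\sigma_{l+1}=q\sigma_l$ for $j\le l\le n-2$. The $k$ polynomials

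$$y_l^q-y_{l+1},\qquad j\le l\le n-2,$$

vanish on the curve $y_l=(1+z)^{\sigma_l}$, $l=1,\dots,n-1$. Their gradients at $(1,\dots,1)$ are independent. So, in suitable affine coordinates $(v,w)$ centered at this point, they have the form required in Def. 4.

Consider the $\nu$ monomials $y^\alpha$ of degree at most $q$ other than $y_l^q$, $j\le l\le n-2$. Their exponents satisfy $\alpha_l<\sigma_{l+1}/\sigma_l$ for $l\le n-2$. Hence the numbers $E=\sum_l\alpha_l\sigma_l$ are distinct. The corresponding series $(1+z)^E$ are linearly independent modulo $z^\nu$, because the matrix of the $\binom Ei$, $0\le i<\nu$, reduces to a Vandermonde matrix. This proves (A) for this pair.

Property (B) holds for $h_i=\|v\|^2/2-w_i$ and $v(z)=(z,z^2,\dots,z^j)$. Both properties are rank conditions, so some pair on the line through these two pairs has both. Fix it, and rename its formal variable $s$.

For $\epsilon\in\Re$, define

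$$\phi_i=s\,\eta_i(u(s))-(\epsilon+s^\nu)\nabla h_i(u(s))^T\delta,\qquad i=1,\dots,k.$$

Let $\Psi_\epsilon$ send $(\delta,\eta)$ to $(\phi_1,\dots,\phi_k)$, with $\phi_i$ taken modulo $s^{\nu+1}$ for $i<k$ and $\phi_k$ taken modulo $s^{\nu+j+1}$. The target has dimension $M$. We claim that $\Psi_\epsilon$ is onto for small $\epsilon\ne0$.

Write $\delta=(\delta_v,\delta_w)$, and first take $\delta_w=0$. Then $\phi(0)=0$ for every $\epsilon$. Let $\epsilon=0$. By (A), the terms $s\,\eta_i(u(s))$ give all multiples of $s$ modulo $s^{\nu+1}$, independently for each $i$. The terms containing $\delta_v$ vanish modulo $s^{\nu+1}$. By (B), for $i=k$ they give all multiples of $s^{\nu+1}$ modulo $s^{\nu+j+1}$. So the restricted map is onto the subspace $\{\phi(0)=0\}$ for $\epsilon=0$, and hence for small $\epsilon$. For general $\delta$ we have $\phi(0)=\epsilon\delta_w$, which proves the claim.

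Fix such an $\epsilon$. The substitution $z=s/(\epsilon+s^\nu)$ is invertible, and $z$ and $s$ generate the same ideal. Take the datum obtained by expressing $v(s)$ and

$$\lambda_i=\tau^{k-i}s^{(i-1)(\nu+1)}(\epsilon+s^\nu),\qquad i=1,\dots,k,$$

as series in $z$, where $\tau\ne0$. Then (9) becomes

$$L=\sum_{i=1}^k\tau^{k-i}s^{(i-1)(\nu+1)}\phi_i.$$

Split the coefficients of $s^0,\dots,s^{M-1}$ into $k$ consecutive blocks, the first $k-1$ of length $\nu+1$ and the last of length $\nu+j+1$. Divide block $i$ by $\tau^{k-i}$. The result is the $i$th component of $\Psi_\epsilon$, plus contributions from the $\phi_l$ with $l<i$, multiplied by $\tau^{i-l}$. As $\tau\to0$, the scaled map tends to $\Psi_\epsilon$. Hence it is onto for small $\tau\ne0$. ∎

**Lemma 5** There is a datum such that (i) $L$ is onto modulo $z^M$, (ii) $\lambda_i(0)>0$ for all $i$, and $\beta>0$, (iii) every polynomial in $\mathcal Q$ sufficiently close to one of the $h_i$ has Hessian $\succeq\frac12I$ everywhere.

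**Proof.** Consider the datum

$$h_i=\frac{(1+\|u\|^2)^{q/2}-1}{q}-w_i,\qquad v(z)=(z,0,\dots,0),\qquad\lambda_i(z)=1-\kappa z^{p-2}.$$

Here $\nabla^2h_i(u)\succeq(1+\|u\|^2)^{q/2-1}I$. The Hessian of a member of $\mathcal Q$ with small coefficients has norm at most half of this factor, so (iii) holds.

Since $p\ge3$, we have $\lambda_i(0)=1$. Also $w_i(z)=z^2/2+O(z^4)$, which gives $-\nabla h_i(u(z))^Tu(z)=-z^2/2+O(z^4)$. Thus $\beta$ equals $k\kappa/2$ plus a number independent of $\kappa$, and (ii) holds for large $\kappa$.

Now move slightly along the line toward the datum of Lemma 4. Properties (ii) and (iii) persist, and (i) holds at all but finitely many points. ∎

**Lemma 6** Under Assumption 1(a), $\mathcal E$ contains a submanifold of codimension $\max\{0,p-M\}$.

**Proof.** Take the datum of Lemma 5. Let $\bar a(z)$ and $\bar b(z)$ be the truncations of $a(z)$ and $a(z)^Tu(z)$ to degree at most $p-1$. Define

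$$\bar g(y,t)=t^{p-1}\big(\bar a(1/t)^Ty-\bar b(1/t)\big),$$

which belongs to $\mathcal P$. For $\pi=(\delta,\eta)$ near $0$, define

$$S(\eta)=\{u\mid h_i(u)+\eta_i(u)\le0,\ i=1,\dots,k\},\qquad C(\pi)=\{(y,t)\mid y-t\delta\in S(\eta)\}.\tag{10}$$

By Lemma 5(iii), these constraints are convex and the sets $S(\eta)$ lie in a fixed ball $K$.

For any $g\in\mathcal P$, the coefficient $\sigma(g,\delta)$ of $t^p$ in $g(u+t\delta,t)$ does not depend on $u$. Hence

$$z^pg(u+\delta/z,1/z)=\sigma(g,\delta)+z\,G(u,z,g,\delta)$$

with $G$ polynomial. We have $G(u,0,\bar g,0)=a(0)^Tu=\lambda(0)^Tw$. The function $\lambda(0)^T(w+h(u))$ is strongly convex with zero gradient at $0$, so $0$ is a regular minimum over $S(0)$. By Lemma 1, $C(\pi)\in\mathcal C$, and $W=\sigma+z\min_{S(\eta)}G$ is analytic as required in Lemma 2. In particular,

$$W(z,\bar g,\pi)=\bar a(z)^T\delta+z\Big(\min_{u\in S(\eta)}\bar a(z)^Tu-\bar b(z)\Big).\tag{11}$$

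Let $\bar u(z)$ and $\bar\lambda(z)$ be the minimizer and the multipliers in (11) for $\eta=0$. They solve (4) with objective $\bar a(z)^Tu$. By (8), the formal series $u(z)$ and $\lambda(z)$ solve the same system with $a$ in place of $\bar a$, and have the same constant terms. The Jacobian is nonsingular and $a\equiv\bar a \bmod z^p$. Comparing coefficients successively gives

$$\bar u\equiv u,\qquad\bar\lambda\equiv\lambda\pmod{z^p}.\tag{12}$$

The gradient of $u'\mapsto a^Tu'+\lambda^Th(u')$ vanishes at $u(z)$, and $h$ vanishes at both $u(z)$ and $\bar u(z)$. So (12) implies $a^T\bar u=a^Tu+O(z^{2p})$. Since $\bar u(0)=0$, we also have $(\bar a-a)^T\bar u=O(z^{p+1})$. Therefore

$$\bar a^T\bar u=\bar b+\beta z^p+O(z^{p+1}),$$

and (11) gives condition (i) of Lemma 2.

By Lemma 1, the derivative of (11) at $\pi=0$ in the direction $(\delta,\eta)$ is

$$\bar a(z)^T\delta+z\sum_{i=1}^k\bar\lambda_i(z)\eta_i(\bar u(z)).$$

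By (8) and (12), this equals $L(\delta,\eta)$ modulo $z^p$. Lemma 5(i) now gives condition (ii) with $\rho=\min\{p,M\}$. ∎

## 5 The Frank-Wolfe Setting

In this section $r=0$. The constraints have no curvature, so the objective must supply it.

**Lemma 7** Under Assumption 1(b), $\mathcal E$ contains a submanifold of codimension $\max\{0,p-M\}$.

**Proof.** Let $c=\lfloor(n+1)/2\rfloor$ and $j=n-1-c$. Then $j\ge1$ and $M=c(j+2)$. For $t>0$, use the coordinates $z=1/t$ and $u=(v,w)=y/t\in\Re^j\times\Re^c$. The formula

$$\tilde g(u,z)=z^pg(u/z,1/z)$$

defines a bijection from $\mathcal P$ onto the polynomials in $(u,z)$ of degree at most $p$.

Let $\pi=(\pi_1,\dots,\pi_c)$ consist of affine functions of $(v,z)$. Define $C(\pi)$ by

$$t\ge1,\qquad\|v\|_\infty\le1,\qquad0\le w_i-\pi_i(v,z)\le1,\quad i=1,\dots,c.$$

Multiplying the last two groups of inequalities by $t$ shows that $C(\pi)$ is polyhedral.

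For $\epsilon>0$, let $\lambda_i(z)$ be the truncation of $\epsilon+z^{(i-1)(j+2)}$ to degree at most $p-1$. Since $p\ge4$, there is $\bar g\in\mathcal P$ corresponding to

$$(v_1-z^2)^2+\sum_{l=2}^j(v_l-zv_{l-1})^2+z^{p-1}v_1+\sum_{i=1}^c\lambda_i(z)w_i.$$

The function $W(z,g,\pi)$ is the minimum of $\tilde g(v,w+\pi(v,z),z)$ over $\|u\|_\infty\le1$, $w\ge0$. At $(0,\bar g,0)$ this objective is $\|v\|^2+\lambda(0)^Tw$, for which $0$ is a regular minimum. So $W$ is analytic by Lemma 1.

For $g=\bar g$, $\pi=0$ and small $z$, the minimizer is

$$w=0,\qquad v_l(z)=z^{l-1}\big(z^2-z^{p-1}/2\big),\quad l=1,\dots,j.$$

Thus $W(z,\bar g,0)=z^{p+1}-z^{2p-2}/4$. Since $2p-2>p+1$, condition (i) of Lemma 2 holds.

The derivative in the direction $\pi$ is $\sum_i\lambda_i(z)\pi_i(v(z),z)$. The series $1,z,v_1(z),\dots,v_j(z)$ vanish to orders $0,1,\dots,j+1$. Their products with the powers $z^{(i-1)(j+2)}$ vanish to orders $0,1,\dots,M-1$. So this linear map has rank $\min\{p,M\}$ modulo $z^p$ for $\epsilon=0$, and hence for small $\epsilon>0$. Lemma 2 completes the proof. ∎

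## 6 Polynomials of Odd Degree

For even $p$, the polynomials with positive definite leading form are coercive, and form an open set disjoint from $\mathcal E$. For odd $p$, the exceptional objectives can have full measure.

We use the following theorem of Finashin and Kharlamov [7] and Okonek and Teleman [14]: for $n\ge3$, a generic real hypersurface of degree $2n-3$ in projective $n$-space contains at least $(2n-3)!!$ real lines. We need only one line.

**Proposition 2** Let $p$ be odd, with $3\le p\le2n-3$. Then almost every $g\in\mathcal P$ has a finite unattained infimum on a three-dimensional half-cylinder over an ellipse. In particular, $\mathcal E$ has full measure whenever $r\ge1$.

**Proof.** Write $p=2m+1$. Restriction of polynomials to a coordinate subspace of dimension $m+2$ is a linear surjection, and the subspace is defined by linear constraints. So we may assume $n=m+2$, that is, $p=2n-3$.

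For almost every $g$, the projective closure of $\{g=0\}$ contains a real line. Containing a given line imposes $p+1=2n-2$ independent linear conditions on $g$. The projective lines whose affine part is not of the form $\{(u^0+t\delta,t)\mid t\in\Re\}$ form a family of dimension less than $2n-2$. So, for almost every $g$, our line has this form. Expand

$$g(u^0+u+t\delta,t)=\sum_{i=0}^pg_i(u)t^i,\qquad\deg g_i\le p-i.$$

For fixed $(u^0,\delta)$, the coefficients of the $g_i$ are linear coordinates on $\mathcal P$. The conditions

$$g_0(0)=\dots=g_p(0)=0,\qquad\det\big(\nabla g_m(0),\dots,\nabla g_{2m}(0)\big)=0$$

therefore define a set of codimension $2n-1$. The union of these sets over $(u^0,\delta)\in\Re^{2n-2}$ is a null set. Hence, for almost every $g$, we have a line for which all $g_i(0)$ vanish and these $m+1$ gradients are independent. In particular, $g_p=0$ and $g_{2m}$ is linear.

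Choose $b\in\Re^{n-1}$ with $\nabla g_m(0)^Tb=-1$ and $\nabla g_i(0)^Tb=0$ for $m<i\le2m$. For a number $\kappa$ to be fixed below, choose $b'$ with $\nabla g_{2m}(0)^Tb'=1$ and $\nabla g_{2m-1}(0)^Tb'=\kappa$. The vectors $b,b'$ are independent, so

$$C=\{(u^0+vb+wb'+t\delta,\ t)\mid v,w,t\in\Re,\ (v^2+w^2)/2\le w\}$$

is defined by linear equations and one convex quadratic inequality. Its slice minimum at $t=1/z$ is $z^{-2m}$ times the minimum, over the disk, of

$$G(v,w,z)=\sum_{i=0}^{2m}z^{2m-i}g_i(vb+wb').$$

Since $G(v,w,0)=w$, the origin is a regular minimum for $z=0$. For small $z>0$, the minimizer thus lies near the origin on the arc $w=v^2/2+O(v^4)$. On this arc,

$$G=\tfrac12\big(1+(\kappa+\kappa_0)z\big)v^2-z^m(1+\kappa_1z)v+O\big(v^4+z|v|^3+z^2v^2+z^{m+2}|v|\big).$$

Here $\kappa_0=b^T\nabla^2g_{2m-1}(0)b$ and $\kappa_1=-\nabla g_{m-1}(0)^Tb$ do not depend on $\kappa$.

At the minimizer $G\le0$, which forces $v=O(z^m)$. The minimizer of the displayed quadratic in $v$ is also $O(z^m)$. For such $v$ the remainder is $O(z^{2m+2})$, since $m\ge1$. Minimizing the quadratic gives

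$$V(t;g,C)=-\frac12+\frac{\kappa+\kappa_0-2\kappa_1}{2t}+O(t^{-2}).$$

For large $\kappa$, this is (2). ∎

The case $p=3$ shows how closely the theorem of [1] is tied to linear constraints. Every cubic attains its finite infima on polyhedral sets. For $n\ge3$, almost no cubic keeps this property once a single convex quadratic constraint is allowed.

## 7 Further Applications

Combining Prop. 1 with the known results in low degree gives a complete classification for $n\ge4$.

**Proposition 3** Let $n\ge4$, $r\ge0$ and $p\ge1$. Then $\mathcal E$ is empty if $p\le\max\{1,3-r\}$, has nonempty interior if $\max\{1,3-r\}<p\le M$, and is nonempty of measure zero if $p>M$.

**Proof.** The set $\mathcal E$ is empty for $p=1$ by [2], for $p=2$ and $r\le1$ by [11], and for $p=3$ and $r=0$ by [1]. Prop. 1 covers every other case except $p=2$, $r\ge2$.

For that case we use the example of Luo and Zhang [12]:

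$$\text{minimize}\ \ x_1^2-2x_1x_2+x_3x_4+1\quad\text{subject to}\quad x_1^2\le x_3,\ \ x_2^2\le x_4.$$

Minimizing over $x_3,x_4$ leaves $x_1^2+(x_1x_2-1)^2$, so the infimum is $0$ and is not attained. The Hessian of the objective has signature $(2,2)$. Any quadratic whose Hessian has at least two positive and two negative eigenvalues restricts to this objective, up to a constant, in suitable affine coordinates on a four-dimensional subspace. These quadratics form a nonempty open subset of $\mathcal E$. ∎

The results of [17, Secs. 4, 5] also allow constraints $h(Ax)\le0$ with $h$ coercive, and impose no bound on the degree of $h$. For this class, genericity cannot replace quasi-convexity in any degree above two.

**Proposition 4** Let $n\ge3$ and $p\ge3$. There is a nonempty open subset of $\mathcal P$ each member of which has a finite unattained infimum on a set of the form

$$\{x\mid h(Ax)\le0,\ x_n\ge T\},$$

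with $h$ a strongly convex polynomial. This set is the sum of a compact convex set and a half-line.

**Proof.** Take $r=1$, and take $q$ so large that $M\ge p$. The proofs of Lemmas 2 and 6 give an open set of objectives that fail on the sets (10), cut off by $x_n\ge T$. These sets have the stated form, with $A(y,t)=y-t\delta$. Each is the sum of its slice at $x_n=T$ and the half-line generated by $(\delta,1)$. ∎

The restriction $p\ge3$ in Prop. 4 is necessary. By a theorem of Kummer (see [13, Thm. 2]), a quadratic function attains its infimum, if finite, on the sum of a compact set and a polyhedral cone.

For $r\ge1$ and odd $p$ with $2n-3<p\le M$, we have shown that $\mathcal E$ has interior points, but we do not know whether it has full measure. What is the largest odd degree in which almost every objective is exceptional?
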